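# Two-Sided Probability Bounds for Risk Measures Constructed from Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan, Pachamanova and Sim showed that intersecting an uncertainty set with the convex hull of the support gives a coherent risk measure and preserves its probability guarantee. Their theorem places no limit on how conservative this measure can be. For an arbitrary distribution on $\mathbb R^n$ and $0<\delta<1$, we replace the hull by an explicit compact convex subset. If a closed convex uncertainty set guarantees violation probability at most $\epsilon$, where $\epsilon+\delta<1$, then the intersection gives a coherent risk measure with guarantee $\epsilon+\delta$. On affine payoffs, this measure never exceeds Value-at-Risk at tail probability $\delta/(2n+2)$. No construction valid for all distributions can replace $2n+2$ by a number below $n-1$. For a distribution with $N$ atoms, our set has a linear programming description with $O(N^2+Nn)$ variables and constraints. We also treat sampled data and joint linear chance constraints.

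## 1 Introduction

Value-at-Risk (VaR) controls the probability of a loss, but it is not subadditive. It is therefore not coherent in the sense of Artzner et al. [2], and it is difficult to optimize. The usual remedy is a convex upper bound, such as Conditional Value-at-Risk (CVaR) [23], a Bernstein approximation [21], or a moment-based worst-case VaR [10]. For affine payoffs, each of these bounds is the worst loss over an uncertainty set. The correspondence between sets, risk measures and probability guarantees is developed in [3, 4, 5, 20].

Natarajan, Pachamanova and Sim [20, Theorems 4 and 6] proved that intersecting an uncertainty set with the convex hull of the support makes its risk measure coherent and preserves its guarantee. This result is one-sided. It says that accepted positions are safe, but not that very safe positions are accepted. Indeed, the resulting measure can reject a position whose probability of loss is arbitrarily small, even with a single risk factor. The same is true of CVaR (Section 4.4).

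This paper proves a two-sided version of their theorem, without assumptions on moments, independence or the shape of the distribution. Our contributions are the following.

(a) For every distribution on $\mathbb R^n$ and $0<\delta<1$, we construct a coherent risk measure that lies between $VaR_{1-\delta}$ and $VaR_{1-\delta/(2n+2)}$ on affine payoffs. For a finite distribution, its uncertainty set has a linear programming description of polynomial size. For a general distribution, polynomially many samples give the factor $6n+6$ with high probability.

(b) We show that this set can replace the convex hull of the support in the theorem of [20], at an additive cost $\delta$ in the guarantee. The resulting risk measure inherits the upper bound in (a). Its coherence and its guarantee extend to nonlinear payoffs of linear growth. For bounded support, the case $\delta=0$ recovers the result of [20].

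(c) We prove that, in the worst case over distributions, both the additive cost and the linear dependence on $n$ are necessary. The factor in (a) is within $2+2/n$ of the best possible.

(d) For joint linear chance constraints in $d$ decision variables, we obtain a convex approximation that loses a factor $2d+2$ in the violation probability, whatever the number of constraints.

The mere existence of a convex set as in (a) is a standard consequence of Helly's theorem: one can take a Tukey depth region (see [19] for these regions). However, computing Tukey depth is NP-hard when the dimension is part of the input [15]. We know of no earlier uncertainty set of polynomial size with a distribution-free loss of order $n$. Scenario methods [6, 18] compare different risk levels for a given optimization problem, and the methods of [7, 14] improve on CVaR solutions. Our bounds concern one risk measure and hold for all affine payoffs simultaneously.

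The closest algorithmic result comes from computational geometry. Clarkson et al. [9] computed a point of Tukey depth $\Omega(1/n^2)$ in polynomial time. Cherapanamjeri [8] reached the optimal order $\Omega(1/n)$ with a randomized algorithm based on radial isotropic position, which suggested the reweighting of scenarios used here. We need a whole convex set of deep points that meets every halfspace of probability greater than $\delta$. A by-product is a single linear program that finds a point of depth $1/(2n+2)$.

Our auxiliary variables resemble those of Sherali and Adams [24] and the scenario copies of Ahmed et al. [1]. We analyze them with a classical trace bound [12, 16].

Section 2 fixes notation. Section 3 constructs the risk measure and its uncertainty set. Section 4 proves the main theorem, shows its limits, and treats joint constraints.

## 2 Risk Measures and Uncertainty Sets

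Let $\tilde z$ be a random vector in $\mathbb R^n$ with support $\Omega$, and let $\mathcal C_0$ be the closed convex hull of $\Omega$. For $z\in\mathbb R^n$ write $\hat z=(z,1)\in\mathbb R^{n+1}$.

A payoff is $\tilde v=v(\tilde z)$, where $v$ is a Borel function with $|v(z)|\le c\|\hat z\|_2$ for some constant $c$. Let $\mathcal V$ be the space of these functions and $\mathcal L$ the subspace of affine functions. Inequalities between payoffs are understood almost surely.

### 2.1 Value-at-Risk and Coherence

For $0<\epsilon<1$,
$$VaR_{1-\epsilon}(\tilde v)=\min\{t:\ \mathrm P(\tilde v+t<0)\le\epsilon\}.$$
A real-valued functional $\rho$ is *coherent* if it has the following four properties:

- translation invariance: $\rho(\tilde v+t)=\rho(\tilde v)-t$;
- subadditivity: $\rho(\tilde v+\tilde w)\le\rho(\tilde v)+\rho(\tilde w)$;
- positive homogeneity: $\rho(\lambda\tilde v)=\lambda\rho(\tilde v)$ for $\lambda\ge0$;
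- monotonicity: $\tilde v\ge\tilde w$ implies $\rho(\tilde v)\le\rho(\tilde w)$.

### 2.2 Robust Counterpart Risk Measures

A nonempty set $\mathcal U\subseteq\mathbb R^n$ has support function $h_{\mathcal U}(b)=\sup_{z\in\mathcal U}b'z$ and robust counterpart risk measure
$$\eta_{\mathcal U}(\tilde v)=\sup_{z\in\mathcal U}\,(-v(z)),\qquad v\in\mathcal L.$$
The set *guarantees violation probability $\epsilon$* if $\eta_{\mathcal U}\ge VaR_{1-\epsilon}$ on $\mathcal L$.

In this notation, the result of [20] reads as follows. Let $\varrho$ be monotone and translation invariant, with $\varrho\le\eta_{\mathcal U}$ on $\mathcal L$. Under compactness and Slater conditions, $\eta_{\mathcal U\cap\mathcal C_0}$ is coherent and dominates $\varrho$ on $\mathcal L$.

We will use the fact that a finite sublinear function $\phi$ on $\mathbb R^n$ is the support function of the nonempty compact convex set $\{z: b'z\le\phi(b)\text{ for all }b\}$ [22, Section 13].

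## 3 A Coherent Risk Measure Close to VaR

### 3.1 The Construction

Fix $0<\delta<1$ and put $\kappa=(n+1)/\delta$. For $v\in\mathcal V$, define $R_\delta(\tilde v)$ as the infimum of all $t$ for which there is a Borel map $a:\mathbb R^n\to\mathbb R^{n+1}$, with $a(\tilde z)$ integrable, such that
$$-v(z)-t\ \le\ a(z)'\hat z-\kappa\,\mathrm E\,|a(\tilde z)'\hat z|\qquad\text{for almost every } z. \tag{1}$$
Here "almost every" refers to the law of $\tilde z$, and $\hat z$ is held fixed inside the expectation.

One can think of $a(z)$ as an affine hedge chosen for scenario $z$. The scenario is credited with the payoff of its own hedge. It is charged $\kappa$ times the mean absolute payoff that all the hedges would have in that scenario.

The following lemma limits the probability of the scenarios that can profit from this arrangement. It is a form of the rank bound of Fan and Hoffman [12], and of the bound on total sensitivity in sampling theory [16]. We include a proof.

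**Lemma 1** *Let $\tilde a$ and $\tilde x$ be random vectors in $\mathbb R^D$, possibly dependent, with $\tilde a$ integrable. Define the seminorm $\|x\|=\mathrm E|\tilde a'x|$ for deterministic $x$. Then, for every $\kappa>0$,*
$$\mathrm P\big(\tilde a'\tilde x>\kappa\|\tilde x\|\big)\le D/\kappa.$$

**Proof :** Let $W$ be the orthogonal complement of the subspace $\{x:\|x\|=0\}$. Almost surely, $\tilde a$ is orthogonal to a basis of that subspace, so $\tilde a\in W$. Projecting $\tilde x$ onto $W$ therefore changes neither $\tilde a'\tilde x$ nor $\|\tilde x\|$, and we may assume $\tilde x\in W$. On $W$ the seminorm is a norm.

Let $B$ be the event in the statement. On $B$ we have $\tilde x\ne0$. Put $\tilde u=\tilde x/\|\tilde x\|$ on $B$ and $\tilde u=0$ elsewhere. Since $\tilde u$ is bounded, we can define a linear map $T:W\to W$ by
$$Tx=\mathrm E[(\tilde a'x)\,\tilde u].$$
It satisfies
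$$\|Tx\|\le\mathrm E\big[|\tilde a'x|\,\|\tilde u\|\big]\le\|x\|.$$
Thus the powers of $T$ are bounded, and every complex eigenvalue of $T$ has modulus at most one. Consequently,
$$\kappa\,\mathrm P(B)\le\mathrm E[\tilde a'\tilde u]=\operatorname{tr}T\le\dim W\le D.\qquad\blacksquare$$

**Theorem 1** *For every distribution of $\tilde z$ and every $0<\delta<1$:*

*(i) $R_\delta\ge VaR_{1-\delta}$ on $\mathcal V$.*

*(ii) $R_\delta\le VaR_{1-\delta/(2n+2)}$ on $\mathcal L$.*

*(iii) $R_\delta$ is finite and coherent on $\mathcal V$.*

*(iv) There is a nonempty compact convex set $\mathcal C_\delta\subseteq\mathcal C_0$ such that $R_\delta=\eta_{\mathcal C_\delta}$ on $\mathcal L$.*

**Proof :** (i) Let $(t,a)$ satisfy (1), and set $\tilde a=a(\tilde z)$ and $\tilde x=(\tilde z,1)$. On the event $\{\tilde v+t<0\}$, the left side of (1) is positive, so almost surely $\tilde a'\tilde x>\kappa\|\tilde x\|$. Lemma 1 gives
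$$\mathrm P(\tilde v+t<0)\le (n+1)/\kappa=\delta.$$
Hence $t\ge VaR_{1-\delta}(\tilde v)$.

(ii) Let $v\in\mathcal L$ and $t=VaR_{1-\delta/(2n+2)}(\tilde v)$. Write $-v(z)-t=y'\hat z$ with $y\in\mathbb R^{n+1}$. The set $B=\{z:y'\hat z>0\}$ has probability at most $1/(2\kappa)$. Choose $a(z)=2y\,\mathbf 1_B(z)$. The right side of (1) is then
$$2(y'\hat z)^+-2\kappa\,\mathrm P(\tilde z\in B)\,|y'\hat z|\ \ge\ 2(y'\hat z)^+-|y'\hat z|\ =\ y'\hat z.$$
So (1) holds and $R_\delta(\tilde v)\le t$.

(iii) By (i), $R_\delta>-\infty$. Suppose $|v(z)|\le c\|\hat z\|_2$, and choose $M>0$ such that $B=\{z:\|\hat z\|_2>M\}$ has probability at most $1/(2\kappa)$. Put
$$a(z)=2c\,\mathbf 1_B(z)\,\hat z/\|\hat z\|_2.$$
The subtracted term in (1) is at most $c\|\hat z\|_2$. The right side of (1) is therefore at least $c\|\hat z\|_2$ on $B$, and at least $-c\|\hat z\|_2$ elsewhere. Thus (1) holds with $t=2cM$, and $R_\delta$ is finite.

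Translation invariance and monotonicity follow directly from (1). If $(t_1,a_1)$ and $(t_2,a_2)$ are feasible for $v_1$ and $v_2$, then their sum is feasible for $v_1+v_2$ by the triangle inequality. This proves subadditivity. Scaling $(t,a)$ proves homogeneity for positive multipliers, and $R_\delta(0)=0$ by (i) and (ii).

(iv) The function $b\mapsto R_\delta(-b'\tilde z)$ is finite and sublinear. It is therefore the support function of a nonempty compact convex set $\mathcal C_\delta$. Translation invariance gives $R_\delta=\eta_{\mathcal C_\delta}$ on $\mathcal L$. If an affine function $v$ is nonnegative on $\Omega$, then $R_\delta(\tilde v)\le0$, so $v$ is nonnegative on $\mathcal C_\delta$. Hence $\mathcal C_\delta\subseteq\mathcal C_0$. ■

### 3.2 The Uncertainty Set for Discrete Distributions

**Theorem 2** *Suppose $\tilde z$ takes the distinct values $z_1,\dots,z_N$ with positive probabilities $p_1,\dots,p_N$. Then $\mathcal C_\delta$ is the set of points $\sum_jq_jz_j$ for which there are numbers $s_{ij}$ satisfying*
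$$\begin{aligned}
&q\ge0,\qquad \sum_jq_j=1,\\
&q_i\hat z_i=\sum_j s_{ij}\hat z_j &&(i=1,\dots,N),\\
&|s_{ij}|\le\kappa\,p_iq_j &&(i,j=1,\dots,N).
\end{aligned}\tag{2}$$
*Moreover, for every $v\in\mathcal V$, $R_\delta(\tilde v)$ is the maximum of $-\sum_jq_jv(z_j)$ subject to (2).*

**Proof :** By definition, $R_\delta(\tilde v)$ is the value of the linear program
$$\begin{aligned}
\min_{t,a,u}\quad&t\\
\text{s.t.}\quad&-v(z_j)-t-a_j'\hat z_j+\kappa\sum_ip_iu_{ij}\le0&&\text{for all }j,\\
&\pm a_i'\hat z_j-u_{ij}\le0&&\text{for all }i,j.
\end{aligned}$$
Its value is finite by Theorem 1, so strong duality applies. Give the constraints multipliers $q_j\ge0$ and $s_{ij}^\pm\ge0$. The dual constraints corresponding to $t$, $u_{ij}$ and $a_i$ are, respectively,
$$\sum_jq_j=1,\qquad s^+_{ij}+s^-_{ij}=\kappa p_iq_j,\qquad q_i\hat z_i=\sum_j(s^+_{ij}-s^-_{ij})\hat z_j.$$
With $s_{ij}=s^+_{ij}-s^-_{ij}$, these are equivalent to (2). The dual objective is $-\sum_jq_jv(z_j)$.

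For affine $v$, this objective equals $-v(\sum_jq_jz_j)$. The polytope in the statement thus has the same support function as $\mathcal C_\delta$, and the two sets coincide. ■

The CVaR uncertainty set only caps each weight $q_i$ [20, Theorem 2]. System (2) also requires that the contribution of each scenario can be replicated from the weighted scenarios with bounded coefficients. This requirement removes the influence of rare, distant points.

**Corollary 1** *In the setting of Theorem 2, system (2) is feasible for $\kappa=n+1$. For any solution, every closed halfspace containing $z^*=\sum_jq_jz_j$ has probability at least $1/(2n+2)$.*

**Proof :** For $\kappa>n+1$, the solution sets of (2) are nonempty and compact, and they shrink as $\kappa$ decreases. Their intersection is nonempty and is the solution set for $\kappa=n+1$.

The point $z^*$ belongs to $\mathcal C_\delta$ for all $0<\delta<1$. For any $b$, Theorem 1 therefore gives
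$$b'z^*\le VaR_{1-\delta/(2n+2)}(-b'\tilde z).$$
Hence $\mathrm P(b'\tilde z>t)>\delta/(2n+2)$ for every $t<b'z^*$. Let $t\uparrow b'z^*$ and then $\delta\uparrow1$. ■

For rational data, such a point can therefore be found in deterministic polynomial time.

### 3.3 Sampled Data

For a general distribution, we apply Theorem 2 to a sample.

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $0<\delta,\beta<1$, and draw*
$$N\ge c\,\frac n\delta\Big(n\log\frac{2n}\delta+\log\frac1\beta\Big)$$
*independent copies of $\tilde z$. Let $\hat{\mathcal C}$ be the set of Theorem 2 for the empirical distribution, with parameter $\delta/2$. With probability at least $1-\beta$, we have $\hat{\mathcal C}\subseteq\mathcal C_0$ and*
$$VaR_{1-\delta}\le\eta_{\hat{\mathcal C}}\le VaR_{1-\delta/(6n+6)}\quad\text{on }\mathcal L,$$
*where VaR is computed under the true distribution.*

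**Proof :** We use the relative approximation theorem of [17], in the form given in [13]. For a class of sets of VC dimension $D$, a sample of size at least $(c_0/\tau)(D\log(2/\tau)+\log(1/\beta))$ satisfies, with probability at least $1-\beta$,
$$|\mathrm P_N(H)-\mathrm P(H)|\le\tfrac12\max\{\mathrm P(H),\tau\}\quad\text{for all sets $H$ in the class.}\tag{3}$$
Here $c_0$ is absolute and $\mathrm P_N$ is the empirical distribution. Apply this with $\tau=\delta/(6n+6)$ to the sets $\{z:y'\hat z>0\}$, whose VC dimension is $n+1$.

Fix $v\in\mathcal L$ and write $H_t=\{z:v(z)+t<0\}$. For $t=\eta_{\hat{\mathcal C}}(\tilde v)$, Theorem 1(i) gives $\mathrm P_N(H_t)\le\delta/2$. Then (3) forces $\mathrm P(H_t)\le\delta$, which is the lower bound.

For $t=VaR_{1-\tau}(\tilde v)$, (3) gives
$$\mathrm P_N(H_t)\le\frac{3\tau}2=\frac{\delta/2}{2n+2}.$$
Theorem 1(ii), applied to $\mathrm P_N$, yields $\eta_{\hat{\mathcal C}}(\tilde v)\le t$. Finally, the samples lie in $\Omega$ almost surely, so $\hat{\mathcal C}\subseteq\mathcal C_0$. ■

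## 4 Coherent Risk Measures with Two-Sided Bounds

### 4.1 Creating Coherent Risk Measures

When $\Omega$ is bounded, we also allow $\delta=0$ and put $R_0(\tilde v)=\operatorname{ess\,sup}(-\tilde v)$. This functional is finite and coherent on $\mathcal V$, and it equals $\eta_{\mathcal C_0}$ on $\mathcal L$.

For a monotone functional $\varrho:\mathcal V\to(-\infty,\infty]$, define
$$\varrho^{\delta}(\tilde v)=\inf\{\varrho(\tilde u):\ u\in\mathcal V,\ \mathrm P(\tilde u\ne\tilde v)\le\delta\}.$$
This is the risk that remains when an event of probability $\delta$ may be disregarded. Monotonicity gives $\varrho^0=\varrho$. For $\varrho=VaR_{1-\epsilon}$ and $\epsilon+\delta<1$, the union bound gives
$$\varrho^\delta\ge VaR_{1-\epsilon-\delta}.\tag{4}$$
Inequalities of this type are familiar from quantile-based risk sharing [11].

We can now state the main result.

**Theorem 4** *Let $0<\delta<1$, or let $\delta=0$ and $\Omega$ be bounded. Let $\mathcal U$ be nonempty, closed and convex. Suppose $\varrho$ is monotone, $\varrho\le\eta_{\mathcal U}$ on $\mathcal L$, and $\varrho^\delta(0)>-\infty$. Define*
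$$\rho(\tilde v)=\inf_{w\in\mathcal L}\{\eta_{\mathcal U}(\tilde w)+R_\delta(\tilde v-\tilde w)\},\qquad v\in\mathcal V.$$

*(i) $\rho\ge\varrho^\delta$ on $\mathcal V$.*

*(ii) $\rho$ is finite and coherent on $\mathcal V$.*

*(iii) $\mathcal U\cap\mathcal C_\delta$ is nonempty, and $\rho=\eta_{\mathcal U\cap\mathcal C_\delta}$ on $\mathcal L$.*

*(iv) If $\delta>0$, then $\rho\le\min\{\eta_{\mathcal U},VaR_{1-\delta/(2n+2)}\}$ on $\mathcal L$.*

*In particular, if $\mathcal U$ guarantees violation probability $\epsilon$, and $0<\delta<1-\epsilon$, then*
$$VaR_{1-\epsilon-\delta}\ \le\ \eta_{\mathcal U\cap\mathcal C_\delta}\ \le\ \min\{\eta_{\mathcal U},\ VaR_{1-\delta/(2n+2)}\}\quad\text{on }\mathcal L.\tag{5}$$

**Proof :** (i) Fix $w\in\mathcal L$ and let $t=R_\delta(\tilde v-\tilde w)$. By Theorem 1(i), or by definition when $\delta=0$, we have $\tilde v\ge\tilde w-t$ with probability at least $1-\delta$. The payoff $\tilde u=\max\{\tilde v,\tilde w-t\}$ thus differs from $\tilde v$ with probability at most $\delta$. Hence
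$$\varrho^\delta(\tilde v)\le\varrho(\tilde u)\le\varrho(\tilde w-t)\le\eta_{\mathcal U}(\tilde w)+t.$$
Now take the infimum over $w$.

(ii) The function $w\mapsto\eta_{\mathcal U}(\tilde w)+R_\delta(-\tilde w)$ is positively homogeneous and vanishes at zero. By (i), it is bounded below by $\varrho^\delta(0)>-\infty$. It is therefore nonnegative, and $\rho(0)=0$. Subadditivity of $R_\delta$ now gives
$$\eta_{\mathcal U}(\tilde w)+R_\delta(\tilde v-\tilde w)\ \ge\ \eta_{\mathcal U}(\tilde w)+R_\delta(-\tilde w)-R_\delta(-\tilde v)\ \ge\ -R_\delta(-\tilde v).$$
The choice $w=0$ gives $\rho\le R_\delta$, so $\rho$ is finite.

Monotonicity and translation invariance pass from $R_\delta$ to $\rho$. Subadditivity and homogeneity follow by adding and scaling the functions $w$.

(iii) Constant terms in $w$ cancel, so
$$\phi(b):=\rho(-b'\tilde z)=\inf_{b_1+b_2=b}\{h_{\mathcal U}(b_1)+h_{\mathcal C_\delta}(b_2)\}.$$
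By (ii), $\phi$ is the support function of a nonempty compact convex set $S$. A point $z$ belongs to $S$ exactly when
$$(b_1+b_2)'z\le h_{\mathcal U}(b_1)+h_{\mathcal C_\delta}(b_2)\quad\text{for all }b_1,b_2.$$
This holds for every $z\in\mathcal U\cap\mathcal C_\delta$. Conversely, taking $b_2=0$ shows that $z\in\mathcal U$, and taking $b_1=0$ shows that $z\in\mathcal C_\delta$, because both sets are closed and convex. Thus $S=\mathcal U\cap\mathcal C_\delta$. Translation invariance extends the identity to all of $\mathcal L$.

(iv) Choose $w=v$ for the first bound. Choose $w=0$ and use Theorem 1(ii) for the second.

For (5), take $\varrho=VaR_{1-\epsilon}$. Inequality (4) verifies the hypothesis $\varrho^\delta(0)>-\infty$ and supplies the lower bound. ■

For $\delta=0$, the hypothesis on $\varrho^\delta(0)$ is automatic. Parts (i)–(iii) then recover the result of [20], without a Slater condition and with an extension to nonlinear payoffs.

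For $\delta>0$, the right side of (5) has a direct meaning: *every* affine position with loss probability at most $\delta/(2n+2)$ is accepted, however poorly $\mathcal U$ was chosen.

The proof, restricted to $\mathcal L$, also applies with $\eta_{\hat{\mathcal C}}$ in place of $R_\delta$. On the event in Theorem 3, (5) therefore holds for $\mathcal U\cap\hat{\mathcal C}$, with $6n+6$ in place of $2n+2$.

### 4.2 Limits on the Probability Bounds

The next theorem applies to every subadditive risk measure, whether or not it can be computed efficiently. It uses the familiar example of mutually exclusive rare losses.

**Theorem 5** *(i) Let $0<\delta<1$ and $\delta/n<\delta'<1$. There is a distribution on $n+1$ points of $\mathbb R^n$ for which no subadditive $\eta$ satisfies*
$$VaR_{1-\delta}\le\eta\le VaR_{1-\delta'}\quad\text{on }\mathcal L.$$

*(ii) Let $n\ge2$, $\epsilon>0$, $\delta\ge0$, $\epsilon+\delta<1$ and $\delta/(n-1)<\delta'<1$. There are a distribution on $n+1$ points of $\mathbb R^n$ and a polytope $\mathcal U$ guaranteeing violation probability $\epsilon$ for which no subadditive $\eta$ satisfies*
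$$VaR_{1-\epsilon-\delta}\le\eta\le\min\{\eta_{\mathcal U},VaR_{1-\delta'}\}\quad\text{on }\mathcal L.$$

**Proof :** Write $\tilde z_i$ for the coordinates of $\tilde z$, and let $\tilde v=-\sum_i\tilde z_i$.

(i) Choose $p$ with $\delta/n<p\le\delta'$ and $np<1$. Give each unit vector $e_i$ probability $p$, and put the remaining mass at the origin. The upper bound gives $\eta(-\tilde z_i)\le0$ for all $i$, so $\eta(\tilde v)\le0$. But $\tilde v=-1$ with probability $np>\delta$, and hence $VaR_{1-\delta}(\tilde v)=1$.

(ii) Choose $p$ with $\delta/(n-1)<p\le\delta'$ and $\epsilon+(n-1)p<1$. Give each of $e_1,\dots,e_{n-1}$ probability $p$, give $e_n$ probability $\epsilon$, and put the remaining mass at the origin. Let
$$\mathcal U=\operatorname{conv}\{0,e_1,\dots,e_{n-1}\}.$$
This set has probability $1-\epsilon$, so it has the required guarantee.

The bound by VaR gives $\eta(-\tilde z_i)\le0$ for $i<n$, and the bound by $\eta_{\mathcal U}$ gives $\eta(-\tilde z_n)\le0$. Thus $\eta(\tilde v)\le0$. But $\tilde v=-1$ with probability $\epsilon+(n-1)p>\epsilon+\delta$, so $VaR_{1-\epsilon-\delta}(\tilde v)=1$. ■

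The case $\delta=0$ of part (ii) shows that some loss in the guarantee is unavoidable. If one insists on keeping $\epsilon$ exactly while shrinking $\mathcal U$, no distribution-free upper bound by VaR at a positive tail probability is possible.

### 4.3 Joint Chance Constraints

The construction also applies to systems of constraints. Let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R^{d+1}$ be Borel maps. For $x\in\mathbb R^d$ write $\hat x=(x,1)$, and let
$$F_\delta=\{x:\ \mathrm P(g_k(\tilde z)'\hat x\le0\text{ for all }k)\ge1-\delta\}.$$
Define $G_\delta$ as the set of $x$ for which there are Borel maps $a_1,\dots,a_m:\mathbb R^n\to\mathbb R^{d+1}$, with each $a_k(\tilde z)$ integrable, such that
$$g_k(z)'\hat x\ \le\ a_k(z)'g_k(z)-\frac{d+1}{\delta}\,\mathrm E\max_l|a_l(\tilde z)'g_k(z)|\tag{6}$$
for all $k$ and almost every $z$.

**Theorem 6** *For every distribution and $0<\delta<1$, the set $G_\delta$ is convex and*
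$$F_{\delta/(2d+2)}\subseteq G_\delta\subseteq F_\delta.$$
*For a distribution with $N$ atoms, $G_\delta$ is a projection of a polyhedron with $O(N^2m^2)$ inequalities. No convex approximation valid for all instances can replace $2d+2$ by a number below $d$.*

**Proof :** The constraints (6) are jointly convex in $x$ and the maps $a_k$. For $N$ atoms, introduce variables $u_{ijk}$ with $u_{ijk}\ge\pm a_l(z_i)'g_k(z_j)$ for all $l$. This gives the polyhedral description.

Let $x\in F_{\delta/(2d+2)}$, and take $a_k(z)=2\hat x\,\mathbf 1\{g_k(z)'\hat x>0\}$. The expectation in (6) equals $2|g_k(z)'\hat x|$ times the probability that some constraint is violated. The right side of (6) is therefore at least
$$2(g_k(z)'\hat x)^+-|g_k(z)'\hat x|=g_k(z)'\hat x,$$
so $x\in G_\delta$.

Now let $x\in G_\delta$, and let $B$ be the event that some constraint is violated. On $B$, let $k$ be the first violated index, and put $\tilde a=a_k(\tilde z)$ and $\tilde x=g_k(\tilde z)$. Put both vectors equal to zero outside $B$. The seminorm of Lemma 1 satisfies
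$$\|y\|\le\mathrm E\max_l|a_l(\tilde z)'y|.$$
Thus (6) implies $\tilde a'\tilde x>((d+1)/\delta)\|\tilde x\|$ almost surely on $B$. Lemma 1 gives $\mathrm P(B)\le\delta$.

For the last claim, let $\delta/d<\delta'<1$. Take the single constraint $\tilde z'x\le0$ and the distribution of Theorem 5(i) with $n=d$. Every $e_i$ belongs to $F_{\delta'}$, but their average does not belong to $F_\delta$. ■

### 4.4 An Example: Worst-Case VaR

Let $n=1$, and let $\tilde z$ equal $1$ with probability $\tau$ and $0$ otherwise. Consider the payoff $\tilde v=-\tilde z$. The mean-variance uncertainty set with guarantee $\epsilon$ [10] is the interval $\mathcal U_\epsilon$ with center $\tau$ and radius $\sqrt{\tau(1-\tau)(1-\epsilon)/\epsilon}$. Therefore
$$\eta_{\mathcal U_\epsilon\cap\mathcal C_0}(\tilde v)=\min\Big\{1,\ \tau+\sqrt{\tfrac{\tau(1-\tau)(1-\epsilon)}{\epsilon}}\Big\},\qquad CVaR_{1-\epsilon}(\tilde v)=\min\{1,\tau/\epsilon\}.$$
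Both values exceed $VaR_{1-\tau}(\tilde v)=0$, however small $\tau$ is. In contrast, Theorem 1(ii), applied to $\pm\tilde z$, gives $\mathcal C_\delta=\{0\}$ whenever $\tau\le\delta/4$.

Table 1 compares the constructions for $\tau=0.1\%$. Each guarantees violation probability $1\%$, and the true $VaR_{0.99}$ is zero.

Table 1: Capital required for the payoff $-\tilde z$.

| Construction | Risk |
|---|---|
| $\mathcal U_{0.01}\cap\mathcal C_0$, as in [20] | 0.315 |
| $CVaR_{0.99}$ | 0.100 |
| $\mathcal U_{0.005}\cap\mathcal C_{0.005}$, as in Theorem 4 | 0 |

## 5 Concluding Remarks

Replacing the convex hull of the support by $\mathcal C_\delta$ turns a one-sided guarantee into a two-sided comparison with VaR on affine payoffs. The comparison holds for every distribution and has the optimal order in the dimension. For particular distributions, another set may be much tighter. Theorem 4 allows any such closed convex set to be combined with ours.

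We have not closed the gap between the factor $2n+2$ of Theorem 1 and the lower bound $n$. Nor do we know whether the quadratic dependence on the number of scenarios in (2) can be avoided.
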